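# STABLE LEGENDRE RECOVERY FROM RANDOM PRODUCT NODES: THE COST OF THE FIRST MISMATCHED MOMENT

Claude

*Autonomous unpublished manuscript*

The standard guarantee for $\ell_1$-minimization bounds the $\ell_2$ error by $s^{-1/2}$ times the best $s$-term error in $\ell_1$. For Legendre expansions of total degree $P$ in $d\ge P$ variables, Yan, Guo, and Xiu obtained it from about $3^Ps$ uniform nodes or $2^ds$ Chebyshev nodes. They suggested that the Chebyshev scheme is the less efficient one in high dimensions. We prove this for every reconstruction method and determine the size of the loss. Let $d\ge2P$, and let $M$ be the dimension of the polynomial space. Draw the coordinates of $N$ nodes independently from a density with polynomially decaying Fourier transform, whose moments first differ from the uniform ones at order $r$. For $s\ge C^P$ and $N\le M/C^P$, we show that

$$N\gtrsim\binom{d}{\lfloor P/r\rfloor}\,s\log(eM/N)$$

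is necessary and sufficient, up to factors $C^{\pm P}$, for the guarantee to hold for all coefficient vectors. Here $C$ depends only on the density. Chebyshev nodes have $r=2$. For these nodes and fixed $P$, we also compute exactly the heights of the plateaus that the radius of information develops as $d\to\infty$.

KEY WORDS: *stochastic collocation, Legendre polynomials, $\ell_1$-minimization, Chebyshev sampling, lower bounds*

## 1. INTRODUCTION

In stochastic collocation, each value of the unknown function costs one run of a simulation code. With many random inputs, the affordable number of runs is far below the number of polynomial chaos coefficients. A common remedy, going back to [1], is to select the interpolant whose coefficients have the least $\ell_1$-norm. One must then decide from which distribution to draw the nodes.

For Legendre expansions in one variable, Rauhut and Ward [2] showed that Chebyshev nodes with a diagonal preconditioner are nearly optimal. Yan, Guo, and Xiu [3] studied degree $P$ in $d\ge P$ variables. Apart from logarithms, they proved the usual error bound for compressible vectors from $3^Ps$ uniform nodes and from $2^ds$ Chebyshev nodes, and they argued that the Chebyshev scheme loses its advantage when $d$ is large. Both conditions are only sufficient. The factor $2^d$ could therefore come from the proof, the preconditioner, the algorithm, or the nodes.

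Later work has not settled this point, as far as we know. Hampton and Doostan [4] make the same recommendation on the basis of coherence bounds. Jakeman, Narayan, and Zhou [5] keep the Chebyshev nodes and change the preconditioner, with a theory for $d=1$. For weighted minimization and lower sets, the bounds in [6, 7] retain a factor of at least $(\pi/2)^d$. The results on bounded Riesz systems [8, 9] give sufficient conditions in terms of Riesz constants. Inequalities that transfer norms of polynomials between measures are proved in [10], but they involve density ratios, which are exponential in $d$ here.

In this paper we show that the loss comes from the nodes, and that the correct factor is $\binom{d}{\lfloor P/2\rfloor}$, up to $C^{\pm P}$. For fixed even $P$, this has the order of the square root of the number $M$ of unknowns. The lower bound applies to all methods and requires $d\ge2P$, $N\le M/C^P$, and $s\ge C^P$. It is attained by $\ell_1$-minimization, including the logarithm. The same proof treats every product density with polynomial Fourier decay, and it shows that only the uniform one avoids a power of $d$ at every degree.

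Two finer results concern Chebyshev nodes at fixed $P$, as $d\to\infty$. The radius of information, which is the optimal worst-case error to within a factor of two, stays at an explicit constant while $N$ grows from $d^{j-1}\log d$ to $d^j\log d$, for each $1\le j\le P/2$. Also, there is a fixed target of mean zero for which $\ell_1$-minimization returns nearly the constant one whenever $\log d\ll N\ll d^{\lfloor P/2\rfloor}\log d$.

Several ideas are borrowed. The upper bound uses the small-ball method, as applied to sparse recovery in [11]. With additional logarithms, it would also follow from [9] and our Lemma 3. The count in that lemma resembles the computation of a low-degree likelihood ratio [12]. Approximate linear dependencies among features were used against $\ell_1$ methods for Gaussian designs in [13], and plateaus between powers of $d$ are known for kernel regression [14].

Our main tool, Lemma 6, turns an approximate dependency into an exact one. It plays the role of the quotient property [15], which is known with the optimal logarithm for independent entries [16] and was studied for bounded orthonormal systems in [17]. We obtain the optimal logarithm for polynomial features by combining a classical Riesz product with the negative second moment identity of [18].

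We note that the lower bounds concern the error estimate for compressible vectors. They make no assertion about the exact recovery of exactly sparse vectors.

Section 2 fixes the notation. The upper bound, the lower bound, and the plateaus are established in Section 3. Section 4 gives examples, and Section 5 concludes.

## 2. STOCHASTIC COLLOCATION: THE SETUP

### 2.1 Polynomial Space and Minimization Problem

Let $\nu_1$ be the uniform probability measure on $[-1,1]$, and let $l_0,l_1,\dots$ be its orthonormal Legendre polynomials. They satisfy $\|l_j\|_\infty=\sqrt{2j+1}$. The products $L_{\mathbf m}(z)=\prod_il_{m_i}(z_i)$ with $|\mathbf m|\le P$ form a basis of the total degree space $W_P^d$, orthonormal for $\nu=\nu_1^{\otimes d}$. Its dimension is $M=\binom{d+P}{P}$. Throughout, we assume

$$P\ge1,\qquad d\ge2P,\qquad 1\le N\le M.$$

For $f=\sum c_{\mathbf m}L_{\mathbf m}$ we write $|f|_1=\|\mathbf c\|_1$. The coefficient $c_{\mathbf 0}$ is the mean of $f$ under $\nu$.

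Given nodes $z^{(1)},\dots,z^{(N)}$, let $\mathbf A=(L_{\mathbf m}(z^{(n)}))$ be the $N\times M$ interpolation matrix. A target vector $\widetilde{\mathbf c}$ is approximated by a solution of

$$\min\|\mathbf c\|_1\quad\text{subject to}\quad\mathbf{Ac}=\mathbf A\widetilde{\mathbf c}.\tag{1}$$

Multiplying the constraint by an invertible preconditioner does not change the solutions. The estimate proved in [3, Theorems 3 and 5] is

$$\|\mathbf c-\widetilde{\mathbf c}\|_2\le\Gamma\,\frac{\sigma_{s,1}(\widetilde{\mathbf c})}{\sqrt s},\qquad \sigma_{s,1}(\widetilde{\mathbf c})=\min_{\|\mathbf y\|_0\le s}\|\widetilde{\mathbf c}-\mathbf y\|_1,\tag{2}$$

with a constant $\Gamma$. A *decoder* is any map from the data $\mathbf A\widetilde{\mathbf c}$ to a vector $\mathbf c$. It may depend on the nodes in any way, so all preconditioned, weighted, and greedy methods are included.

### 2.2 Sampling Measures

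A probability measure $\omega$ on $[-1,1]$ is *admissible* if it has a density and its Fourier transform is $O(|t|^{-\eta})$ for some $\eta>0$. The uniform measure, the Chebyshev measure $\pi^{-1}(1-z^2)^{-1/2}dz$, and all other Jacobi measures are admissible. The nodes are always drawn independently from $\mu=\omega^{\otimes d}$, with $\omega$ admissible. Define

$$\kappa_j=\int l_j\,d\omega,\qquad r=\min\{j\ge1:\kappa_j\ne0\},\qquad k=\lfloor P/r\rfloor,$$

$$D=\binom dk,\qquad N_*=\frac{N}{\log(eM/N)}.$$

Thus $r$ is the first order at which the moments of $\omega$ and $\nu_1$ differ. For $\omega=\nu_1$, and only then, we have $r=\infty$, and we set $k=0$ and $D=1$.

For the Chebyshev measure, the cosine expansion of the Legendre polynomials [19, Section 4.9] gives

$$\kappa_{2j+1}=0,\qquad\kappa_{2j}=\sqrt{4j+1}\;16^{-j}\binom{2j}{j}^2.$$

The even terms decrease, because $\frac{4j+5}{4j+1}<\big(\frac{2j+2}{2j+1}\big)^4$. Hence $r=2$, and

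$$0\le\kappa_j\le\kappa:=\kappa_2=\sqrt5/4\qquad(j\ge1).\tag{3}$$

Let $p_j$ be the orthonormal polynomials of $\omega$, and put $\Psi_{\mathbf m}(z)=\prod_ip_{m_i}(z_i)$. The letter $C$ denotes a constant greater than one that depends only on $\omega$ and may change from line to line. Factors polynomial in $P$ are absorbed into $C^P$.

## 3. RECOVERABILITY FROM PRODUCT NODES

### 3.1 Auxiliary Results

**Definition 3.1.** The *radius of information* of the nodes is

$$R(\mathbf A)=\max\{\|\mathbf v\|_2:\ \mathbf{Av}=0,\ \|\mathbf v\|_1\le1\}.$$

The vectors $\pm\mathbf v$ produce the same data. Every decoder therefore has worst-case error at least $R(\mathbf A)$ on the unit $\ell_1$ ball, while (1) has error at most $2R(\mathbf A)$ there. The connection with (2) is well known, and we include the short proof.

**Theorem 1** (Radius and recovery [20]). *If $R(\mathbf A)\le1/(4\sqrt s)$, then for every $\widetilde{\mathbf c}$, all solutions of (1) satisfy (2) with $\Gamma=1$. If some decoder satisfies (2) for every $\widetilde{\mathbf c}$, then $R(\mathbf A)\le\Gamma/\sqrt s$.*

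*Proof.* Let $\mathbf v=\mathbf c-\widetilde{\mathbf c}$, and let $S$ index the $s$ largest entries of $\widetilde{\mathbf c}$. Minimality gives

$$\|\mathbf v\|_1\le2\|\mathbf v_S\|_1+2\sigma_{s,1}(\widetilde{\mathbf c})\le2\sqrt s\,R(\mathbf A)\|\mathbf v\|_1+2\sigma_{s,1}(\widetilde{\mathbf c}).$$

Hence $\|\mathbf v\|_1\le4\sigma_{s,1}(\widetilde{\mathbf c})$, and the first claim follows. A decoder satisfying (2) maps zero data to zero. Applying (2) to vectors in the kernel gives the second claim. □

**Theorem 2** (Garnaev–Gluskin; see [21, Chapter 10]). *There is a universal $c>0$ such that every $N\times M$ matrix with $N<M$ satisfies $R(\mathbf A)\ge c\min\{1,N_*^{-1/2}\}$.*

We use the Remez inequality [22] in the form $\|p\|_\infty\le(8/|E|)^{\deg p}\sup_E|p|$ for measurable $E\subset[-1,1]$. We use Esseen's inequality [23] in the form

$$\operatorname{Prob}(|X|\le x)\le Cx\int_{|t|\le1/x}|\mathbb Ee^{itX}|\,dt.$$

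For symmetrization, contraction, and the Hoeffding and bounded difference inequalities, see [24].

### 3.2 Main Result: Sufficient Number of Nodes

**Lemma 3.** *We have $\|\Psi_{\mathbf m}\|_\infty\le C^P$ for $|\mathbf m|\le P$. Moreover, every $f=\sum c_{\mathbf m}L_{\mathbf m}=\sum a_{\mathbf m}\Psi_{\mathbf m}$ in $W_P^d$ satisfies*

$$\|\mathbf a\|_1\le3^P\|\mathbf c\|_1,\tag{4}$$

$$\|f\|_{L^4(\mu)}\le C^P\|f\|_{L^2(\mu)},\tag{5}$$

$$\|\mathbf c\|_2\le C^P\sqrt D\,\|f\|_{L^2(\mu)}.\tag{6}$$

*Proof.* The subset of $[-1,1]$ where $|p_j|\le2$ has $\omega$-measure at least $3/4$. Since $\omega$ has a density, the length of this set is bounded below independently of $j$. The Remez inequality gives $\|p_j\|_\infty\le C^j$, which proves the first assertion.

The coefficients of $l_j$ in the basis $p_0,\dots,p_j$ have $\ell_1$-norm at most $\sqrt{(j+1)(2j+1)}\le3^j$. Taking products gives (4).

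For (5) we use Bonami's tensorization argument [25]. In one variable, write $f=a_0+h$, where $\int h\,d\omega=0$, and let $H=\|h\|_\infty$. Then

$$\int f^4d\omega\le a_0^4+6a_0^2H^2+4|a_0|H^3+H^4\le(a_0^2+4H^2)^2.$$

By the Cauchy–Schwarz inequality, $4H^2\le\sum_{j\ge1}C_1^ja_j^2$ for some $C_1=C_1(\omega)$. Thus $\|f\|_{L^4}^2\le\sum_{j\ge0}C_1^ja_j^2$. In several variables, write $f=\sum_jf_j(z_1,\dots,z_{d-1})p_j(z_d)$. The univariate bound and the triangle inequality in $L^2$ give

$$\|f\|_{L^4}^2\le\Big\|\sum_jC_1^jf_j^2\Big\|_{L^2}\le\sum_jC_1^j\|f_j\|_{L^4}^2.$$

By induction, $\|f\|_{L^4}^2\le\sum C_1^{|\mathbf m|}a_{\mathbf m}^2$, which proves (5).

For (6), put $b_{ij}=\int l_ip_j\,d\nu_1$. Then $\mathbf c=\mathbf{Ba}$, where $B_{\mathbf m\mathbf m'}=\prod_ib_{m_im_i'}$ has modulus at most $C^P$. We have $b_{ij}=0$ for $i>j$. Each column of $\mathbf B$ therefore has at most $\prod_i(m_i'+1)\le2^P$ nonzero entries.

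We also have $b_{0j}=\int p_j\,d\omega=0$ for $1\le j<r$. If $B_{\mathbf m\mathbf m'}\ne0$, the support of $\mathbf m'$ is thus obtained from that of $\mathbf m$ by adding at most $k$ variables. There are at most $(k+1)D$ such supports, and each carries at most $2^P$ indices. Hence the absolute column sums of $\mathbf B$ are at most $C^P$, and its absolute row sums are at most $C^PD$. Schur's test gives $\|\mathbf B\|\le C^P\sqrt D$. □

**Theorem 4** (Upper bound for the radius). *With probability at least $1-\exp(-N/C^P)$, every $f\in W_P^d$ that vanishes at all nodes satisfies*

$$\|f\|_{L^2(\mu)}\le C^PN_*^{-1/2}|f|_1,\tag{7}$$

*and consequently*

$$R(\mathbf A)\le C^P\sqrt{D/N_*}.\tag{8}$$

*Proof.* Let $t=\gamma N_*$, with $\gamma\in(0,1)$ to be chosen. Put

$$T=\{\mathbf a:\|\mathbf a\|_2=1,\ \|\mathbf a\|_1\le\sqrt t\},\qquad f_{\mathbf a}=\sum a_{\mathbf m}\Psi_{\mathbf m}.$$

We show that no $f_{\mathbf a}$ with $\mathbf a\in T$ vanishes at all nodes. We may assume that $T$ is nonempty.

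Let $\chi(x)=\min\{|x|,1\}$. By (5) and the Paley–Zygmund inequality, $\int\chi(f_{\mathbf a})d\mu\ge\theta$ on $T$, with $\theta=C^{-P}$. Define

$$\Delta=\sup_{\mathbf a\in T}\Big(\int\chi(f_{\mathbf a})\,d\mu-\frac1N\sum_n\chi(f_{\mathbf a}(z^{(n)}))\Big).$$

Symmetrization and contraction give $\mathbb E\Delta\le\frac2N\mathbb E\sup_T\langle\mathbf a,Y\rangle$, where $Y_{\mathbf m}=\sum_n\varepsilon_n\Psi_{\mathbf m}(z^{(n)})$ and the $\varepsilon_n$ are independent signs. Hoeffding's inequality gives $\operatorname{Prob}(|Y_{\mathbf m}|>x)\le2e^{-x^2/(2V)}$ with $V=C^PN$. Integrating, we obtain $\mathbb E(|Y_{\mathbf m}|-x)_+^2\le4Ve^{-x^2/(2V)}$. With $x^2=2V\log(M/t)$, it follows that

$$\mathbb E\sup_T\langle\mathbf a,Y\rangle\le x\sqrt t+\Big(\sum_{\mathbf m}\mathbb E(|Y_{\mathbf m}|-x)_+^2\Big)^{1/2}\le3\sqrt{Vt\log(eM/t)}.$$

Moreover, $t\log(eM/t)\le\gamma(2+\log\gamma^{-1})N\le2\sqrt\gamma\,N$. Taking $\gamma=C_2^{-P}$, with $C_2$ sufficiently large, makes $\mathbb E\Delta\le\theta/2$.

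By the bounded difference inequality, $\Delta<\theta$ with probability at least $1-e^{-N\theta^2/2}$. On this event, every $f_{\mathbf a}$ vanishing at the nodes satisfies $\|\mathbf a\|_2\le\|\mathbf a\|_1/\sqrt t$. Now (4) gives (7), and (6) gives (8). □

### 3.3 Main Result: A Matching Bound for All Decoders

We will construct a polynomial in half of the variables that has mean one under $\nu$ but is very small under $\mu$. The other half of the variables will be used to cancel its values at the nodes, at little cost in $\ell_1$.

Let $\xi$ be the difference of two independent samples of $\omega$, scaled to have variance one. This random variable is symmetric even when $\omega$ is not.

**Lemma 5.** *There are an integer $J\ge1$ and a constant $C_0$, depending only on $\omega$, with the following property. Put $\alpha=2/J$. If $\xi^1,\dots,\xi^P\in\mathbb R^b$ have independent entries distributed as $\xi$, then every nonzero matrix $\mathbf T$ with $b^P$ columns satisfies*

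$$\mathbb E\|\mathbf T(\xi^1\otimes\cdots\otimes\xi^P)\|_2^{-\alpha}\le C_0^P\|\mathbf T\|_F^{-\alpha},$$

*where $\|\cdot\|_F$ is the Frobenius norm.*

*Proof.* The characteristic function of $\xi$ is nonnegative. It equals $1-t^2/2+o(t^2)$ near zero, is less than one for $t\neq0$, and decays polynomially. It is therefore at most $(1+t^2)^{-\beta}$ for some $\beta\in(0,1/2)$.

For a unit vector $u$, the characteristic function of $\langle u,\xi^1\rangle$ is then at most $\prod_i(1+u_i^2t^2)^{-\beta}\le(1+t^2)^{-\beta}$. Esseen's inequality gives $\operatorname{Prob}(|\langle u,\xi^1\rangle|\le x)\le Cx^{2\beta}$. Choose $J>1/\beta$. Then $\mathbb E|\langle u,\xi^1\rangle|^{-\alpha}\le C_0$, independently of $u$ and $b$.

By the singular value decomposition, $\|\mathbf T\xi^1\|_2^2/\|\mathbf T\|_F^2$ is a convex combination of squares $\langle u,\xi^1\rangle^2$. Jensen's inequality proves the case $P=1$.

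For $P>1$, condition on the first $P-1$ vectors and apply this case to the last. The Frobenius norm of the resulting matrix is $\|\mathbf T'(\xi^1\otimes\cdots\otimes\xi^{P-1})\|_2$, where $\mathbf T'$ is a rearrangement of the entries of $\mathbf T$. Induction completes the proof. □

**Lemma 6** (Interpolation by the remaining variables). *Let $N\le M/C^P$, and let $g$ be a fixed polynomial in the first $d_0=\lfloor d/2\rfloor$ variables. There is a random $h\in W_P^d$, with zero constant Legendre coefficient, that almost surely agrees with $g$ at all nodes and satisfies*

$$\mathbb E|h|_1\le C^P\|g\|_{L^4(\mu)}\big(N^{1/4}+N_*^{1/2}\big).\tag{9}$$

*Proof.* We may assume $g\ne0$.

*Step 1: the features.* Put

$$b=\Big\lfloor\frac{d}{4(J+1)P}\Big\rfloor,\qquad K=b^P,\qquad\ell=\log(K/N).$$

We have $C^PN\le M\le(2ed/P)^P$. If the constant in the hypothesis is large enough, it follows that

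$$b\ge2J,\qquad K\ge\frac{M}{(16e(J+1))^P}\ge eN.$$

In particular $\ell\ge1$ and $N/\ell\le C^PN_*$.

From disjoint pairs among the last $d-d_0$ variables, form $(J+1)Pb$ scaled differences. Arrange them into vectors $\xi^{j,1},\dots,\xi^{j,P}\in\mathbb R^b$, for $0\le j\le J$. Let $\Phi_j$ be the $N\times K$ matrix whose $n$th row is $\xi^{j,1}\otimes\cdots\otimes\xi^{j,P}$ evaluated at $z^{(n)}$. These matrices are independent of each other and of $y=(g(z^{(n)}))_n$.

Each column consists of the values of a polynomial of degree $P$, with zero constant Legendre coefficient and with $|\cdot|_1\le C^P$. It suffices to represent $y$ by these columns, with coefficients whose expected $\ell_1$-norm obeys (9).

*Step 2: approximate interpolation.* Write $\Phi_0=(\phi_{ni})$, and set

$$\varepsilon_{ni}=\operatorname{sign}\phi_{ni},\qquad a_n=\frac1K\sum_i|\phi_{ni}|=\prod_{p=1}^P\frac{\|\xi^{0,p}(z^{(n)})\|_1}{b}.$$

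The arithmetic-geometric mean inequality gives $(\|\xi^{0,p}\|_1/b)^{-4}\le\prod_i|\xi_i^{0,p}|^{-4/b}$. Since $4/b\le\alpha$, Jensen's inequality yields $\mathbb Ea_n^{-4}\le C_0^{4P/\alpha}$. Define

$$w_n=y_n/a_n,\qquad\lambda=\|w\|_4+\ell^{-1/2}\|w\|_2,\qquad\tau=w/\lambda.$$

Then $\|\tau\|_\infty\le1$ and $\|\tau\|_2^2\le\ell$. By the independence of $y_n$ and $a_n$,

$$(\mathbb E\lambda^2)^{1/2}\le C^P\|g\|_{L^4(\mu)}\big(N^{1/4}+N_*^{1/2}\big).\tag{10}$$

We take as coefficients the Riesz products

$$x_i=\frac\lambda K\prod_{n=1}^N(1+\tau_n\varepsilon_{ni})\ge0,\qquad1\le i\le K.$$

Let $\mathbb E'$ denote expectation conditional on $y$ and on the moduli of all the scaled differences. Under this conditioning, each sign column $(\varepsilon_{ni})_n$ is uniform on $\{-1,1\}^N$. Distinct sign columns are pairwise independent, because in each row they are products of distinct nonempty sets of independent signs. Consequently,

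$$\mathbb E'\|x\|_1=\lambda,\qquad\mathbb E'(\Phi_0x)_n=\lambda a_n\tau_n=y_n,\qquad\mathbb E'x_i^2\le\frac{\lambda^2e^\ell}{K^2}=\frac{\lambda^2}{NK}.$$

By pairwise independence, the residual $y'=y-\Phi_0x$ satisfies

$$\mathbb E'\|y'\|_2^2\le\sum_{n,i}\phi_{ni}^2\,\mathbb E'x_i^2\le\frac{\lambda^2\|\Phi_0\|_F^2}{NK}.$$

Since $\mathbb E\|\Phi_0\|_F^2=NK$, the Cauchy–Schwarz inequality gives

$$\mathbb E\|x\|_1\le(\mathbb E\lambda^2)^{1/2},\qquad\mathbb E\|y'\|_2\le(\mathbb E\lambda^2)^{1/2}.\tag{11}$$

*Step 3: exact interpolation of the residual.* The matrix $\Phi=[\Phi_1\ \cdots\ \Phi_J]$ is independent of $y'$. Let $\Delta_n$ be the distance from its $n$th row to the span of its other rows. Define $\Delta_{nj}$ in the same way for $\Phi_j$. Then $\Delta_n\ge\Delta_{nj}$ for every $j$.

Conditional on the other rows, $\Delta_{nj}$ is the norm of a fixed orthogonal projection of the $n$th row, of rank at least $K-N+1\ge K/2$. Lemma 5 and the independence of the $J$ blocks give

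$$\mathbb E\Delta_n^{-2}\le\prod_{j=1}^J\mathbb E\Delta_{nj}^{-\alpha}\le\frac{2C_0^{JP}}K.$$

Thus $\mathbf G=(\Phi\Phi^T)^{-1}$ exists almost surely. Its diagonal entries are $\Delta_n^{-2}$, and it is positive definite, so all its entries are integrable. The off-diagonal entries have mean zero, because changing the sign of one row preserves the law of $\Phi$.

The vector $x'=\Phi^T\mathbf Gy'$ solves $\Phi x'=y'$, and

$$\mathbb E\big(\|x'\|_1^2\mid y'\big)\le JK\,y'^T(\mathbb E\mathbf G)y'\le C^P\|y'\|_2^2.$$

We have $y=\Phi_0x+\Phi x'$. Together with (10) and (11), this proves (9). □

For $k\ge1$, define

$$g(z)=\binom{d_0}{k}^{-1}\sum_{\substack{S\subset\{1,\dots,d_0\}\\|S|=k}}\ \prod_{i\in S}\Big(1-\frac{l_r(z_i)}{\kappa_r}\Big).\tag{12}$$

Its degree is $kr\le P$, its constant Legendre coefficient is one, and $|g|_1=(1+|\kappa_r|^{-1})^k$. Under $\mu$, the factors are independent, bounded, and centered, so the summands are centered and orthogonal. Since $\binom{d_0}k\ge(d/(3k))^k\ge D/(3e)^k$, we obtain from (5) that

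$$\int g\,d\mu=0,\qquad\|g\|_{L^4(\mu)}\le C^PD^{-1/2}.$$

Also, $\log(eM/N)\le2d\le2D$, so $N\le2DN_*$. The interpolant supplied by Lemma 6 for this $g$ therefore satisfies

$$\mathbb E|h|_1\le C^P\big[(N_*/D)^{1/4}+(N_*/D)^{1/2}\big].\tag{13}$$

**Theorem 7** (Lower bound for the radius). *Let $N\le M/C^P$ and $0<\delta<1$. With probability at least $1-\delta$,*

$$R(\mathbf A)\ge\delta\,C^{-P}\min\big\{1,\sqrt{D/N_*}\big\}.\tag{14}$$

*If $k\ge1$, then on the same event the right-hand side bounds from below the worst-case error, on the unit $\ell_1$ ball, of every estimate of the mean $\widetilde c_{\mathbf0}$.*

*Proof.* For $k=0$, use Theorem 2. For $k\ge1$, let $\mathbf v$ be the coefficient vector of $g-h$. Then $\mathbf{Av}=0$ and $v_{\mathbf0}=1$. By (13),

$$\mathbb E\|\mathbf v\|_1\le C^P\max\{1,\sqrt{N_*/D}\}.$$

Markov's inequality bounds $|v_{\mathbf0}|/\|\mathbf v\|_1$ from below by the right-hand side of (14), with probability at least $1-\delta$. Both claims follow by considering $\pm\mathbf v/\|\mathbf v\|_1$. □

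Combining Theorems 1, 4, and 7 gives the sampling condition.

**Corollary 8** (Necessary and sufficient number of nodes). *For each admissible $\omega$ there is a constant $C$ such that the following statements hold for $d\ge2P$ and $N\le M$.*

*(a) Suppose that*

$$N\ge C^P\binom d{\lfloor P/r\rfloor}s\log(eM/N).$$

*With probability at least $1-\exp(-N/C^P)$, the solutions of (1) satisfy (2) with $\Gamma=1$ for all $\widetilde{\mathbf c}$.*

*(b) Let $\Gamma>0$ and $0<\delta<1$. Suppose that $s\ge C^P\Gamma^2\delta^{-2}$, that $N\le M/C^P$, and that*

$$N\le\frac{\delta^2}{\Gamma^2C^P}\binom d{\lfloor P/r\rfloor}s\log(eM/N).$$

*With probability at least $1-\delta$, no decoder satisfies (2) for all $\widetilde{\mathbf c}$.*

For Chebyshev nodes and fixed $P$, the factor $2^d$ of [3] is thus replaced by $d^{\lfloor P/2\rfloor}$, and no further reduction in order is possible. If $P$ is even and $s$ is a sufficiently large multiple of $\sqrt M$, every decoder needs a number of Chebyshev nodes proportional to $M$. At the same $s$, a number of uniform nodes of order $\sqrt M\log M$ suffices.

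If $P$ is a sufficiently small fixed fraction of $d$, then $\binom d{\lfloor P/2\rfloor}/C^P$ grows exponentially in $d$. Some exponential factor is therefore unavoidable in a Chebyshev bound covering all degrees.

Weights between $1$ and $3^{P/2}$, such as $\|L_{\mathbf m}\|_\infty$, change the $\ell_1$-norm by at most $3^{P/2}$. Hence (8) and (14) also hold for the corresponding weighted balls.

### 3.4 Main Result: Exact Plateaus for Chebyshev Nodes

For $N_*<D$, the preceding theorems determine the radius only up to a factor depending on $P$. For Chebyshev nodes we can compute its limit. Let $\|q\|_1$ be the sum of the absolute monomial coefficients of a real univariate polynomial $q$. With $\kappa=\sqrt5/4$, define

$$\rho_{j,k}=\max\Big\{\frac{|q(0)|}{\|q\|_1}:\ q\ne0,\ \deg q\le k,\ (x-\kappa)^j\text{ divides }q\Big\}.\tag{15}$$

**Theorem 9** (Plateaus of the radius). *Let $\omega$ be the Chebyshev measure. Fix $P\ge2$ and $1\le j\le k=\lfloor P/2\rfloor$. Suppose that $d\to\infty$ with*

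$$\frac N{d^{j-1}\log d}\to\infty,\qquad\frac N{d^j\log d}\to0.$$

*Then $R(\mathbf A)\to\rho_{j,k}$ in probability.*

*Proof.* Here $\log(eM/N)\asymp\log d$, so $d^{j-1}\ll N_*\ll d^j$.

For the lower bound, let $V_i$ be the average of $\prod_{a\in S}l_2(z_a)$ over all $i$-element subsets $S$ of $\{1,\dots,d_0\}$. Take a maximizer $q=\sum q_ix^i$ in (15), and put $G=\sum q_iV_i$. Then $|G|_1=\|q\|_1$, and the constant Legendre coefficient of $G$ is $q(0)$.

By the binomial theorem, the linear map $x^i\mapsto V_i$ sends $(x-\kappa)^i$ to the average of $\prod_{a\in S}(l_2(z_a)-\kappa)$ over $|S|=i$. This average has $L^2(\mu)$-norm $O(d^{-i/2})$. Only powers $i\ge j$ occur in the expansion of $q$ about $\kappa$, so (5) gives $\|G\|_{L^4(\mu)}=O(d^{-j/2})$. Lemma 6 supplies an interpolant $h$ with $\mathbb E|h|_1\to0$. The polynomial $G-h$ shows that

$$R(\mathbf A)\ge\frac{|q(0)|}{\|q\|_1+|h|_1},$$

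and the right-hand side tends to $\rho_{j,k}$ in probability.

For the upper bound, work on the event (7), whose probability tends to one. Let $f=\sum v_{\mathbf m}L_{\mathbf m}$ vanish at the nodes, with $\|\mathbf v\|_1\le1$. Then $\|f\|_{L^2(\mu)}=o(d^{-(j-1)/2})$. This estimate and those below are uniform in $f$.

Fix $\gamma>0$. Let $I$ be the union of the supports of the indices with $|v_{\mathbf m}|>\gamma$. Then $|I|\le P/\gamma$. Write

$$f=\sum_{\operatorname{supp}\mathbf m\subset I}L_{\mathbf m}F_{\mathbf m},$$

where each $F_{\mathbf m}$ involves only variables outside $I$. We have $\sum|F_{\mathbf m}|_1\le1$. Since $\nu_1\le(\pi/2)\omega$, integration in the variables of $I$ gives

$$\sum_{\mathbf m}\|F_{\mathbf m}\|_{L^2(\mu)}^2\le(\pi/2)^{|I|}\|f\|_{L^2(\mu)}^2=o(d^{-(j-1)}).\tag{16}$$

Fix $\mathbf m$, and expand $F_{\mathbf m}=\sum u_{\mathbf m'}L_{\mathbf m'}=\sum a_{\mathbf m'}\Psi_{\mathbf m'}$. Let $Q(t)$ be its integral against the product of the measures $(1-t)\nu_1+t\omega$. The two expansions give the polynomial identity

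$$Q(t)=\sum_{\mathbf m'}u_{\mathbf m'}\prod_{i\in\operatorname{supp}\mathbf m'}t\kappa_{m_i'}=\sum_{\mathbf m'}a_{\mathbf m'}\prod_{i\in\operatorname{supp}\mathbf m'}(1-t)b_{0m_i'},$$

where $b_{0i}=\int p_i\,d\nu_1$.

Put $q(x)=Q(x/\kappa)$. The first expression and (3) show that $q(0)=v_{\mathbf m}$ and $\|q\|_1\le|F_{\mathbf m}|_1$. They also show that $\deg q\le k$, because $\kappa_1=0$.

In the second expression, there are $O(d^i)$ indices with support of size $i$. By (16) and the Cauchy–Schwarz inequality, the coefficient of $(1-t)^i$ is $o(1)$ for every $i<j$. Subtracting from $q$ its Taylor polynomial of degree $j-1$ at $\kappa$ therefore changes its coefficients by $o(1)$. By (15),

$$|v_{\mathbf m}|\le\rho_{j,k}|F_{\mathbf m}|_1+o(1).$$

The number of indices supported in $I$ is bounded, so their entries have total $\ell_1$-norm at most $\rho_{j,k}+o(1)$. All other entries have modulus at most $\gamma$, and hence total $\ell_2$-norm at most $\sqrt\gamma$. Thus $R(\mathbf A)\le\rho_{j,k}+\sqrt\gamma+o(1)$, and $\gamma$ was arbitrary. □

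The first and last heights are

$$\rho_{1,k}=\frac{\sqrt5}{4+\sqrt5},\qquad\rho_{k,k}=\Big(\frac{\sqrt5}{4+\sqrt5}\Big)^k.\tag{17}$$

Indeed, $q(\kappa)=0$ implies $|q_0|\le\kappa\sum_{i\ge1}|q_i|$, with equality for $x-\kappa$. For $j=k$, the only competitors are multiples of $(x-\kappa)^k$.

In [3, Section 4.2], $\ell_1$-minimization is contrasted with traditional interpolation, which gains little from extra samples until the next degree becomes affordable. Theorem 9 shows that, at Chebyshev nodes, comparable gaps occur in the worst case for all methods.

## 4. EXAMPLES

### 4.1 A Fixed Target with the Wrong Computed Mean

The difficult vectors in Theorem 7 depend on the nodes. The theorems of [3] are phrased for a target given in advance. The next example shows that, for $\ell_1$-minimization, the factor $D$ is needed in that formulation as well.

**Theorem 10** (Failure for a fixed target). *Let $\omega$ be the Chebyshev measure and $P\ge2$. Let $u=1-g$, with $g$ from (12), so that $u$ has mean zero under $\nu$ and $|u|_1\le3^{P/2}$. Suppose that $N_*\ge C^P$ and $N\le M/C^P$. With probability at least*

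$$1-C^P(N_*/D)^{1/4}-\exp(-N/C^P),$$

*every polynomial $w$ produced by (1) from the values of $u$ satisfies $|w-1|_1\le1/10$. On this event, (2) fails for every $s\ge2\Gamma^23^P$.*

*Proof.* The properties of $u$ follow from those of $g$ and from $1+1/\kappa<3$. We may assume $N_*\le D$, since otherwise the probability bound is void. Put $\gamma=1/100$. By (13), Markov's inequality, and Theorem 4, both $|h|_1\le\gamma$ and (7) hold with the stated probability.

The polynomial $1-h$ interpolates $u$. Writing $c_{\mathbf0}$ for the constant coefficient of $w$ and $y=|w|_1-|c_{\mathbf0}|$, we obtain

$$|c_{\mathbf0}|+y\le1+\gamma.$$

The difference $w-u$ vanishes at the nodes, and $|w-u|_1\le3^{P/2}+2$. If the constant in the condition on $N_*$ is large enough, (7) gives $|\int(w-u)\,d\mu|\le\gamma$. Now $\int u\,d\mu=1$, and (3) gives $|\int L_{\mathbf m}\,d\mu|\le\kappa$ for $\mathbf m\ne\mathbf0$. Hence

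$$c_{\mathbf0}+\kappa y\ge1-\gamma.$$

The two inequalities imply $y\le2\gamma/(1-\kappa)$ and $|c_{\mathbf0}-1|\le\gamma+\kappa y$. Therefore $|w-1|_1\le9\gamma<1/10$.

The left-hand side of (2) is then at least $9/10$. For the stated values of $s$, the right-hand side is at most $1/\sqrt2$. □

For fixed $P$, this target has $\|u\|_{L^2(\nu)}=O(d^{-1/2})$, since it is a fixed combination of $V_1,\dots,V_k$. Thus a function that is nearly zero is reconstructed as nearly one, throughout the range $\log d\ll N\ll d^{\lfloor P/2\rfloor}\log d$. With the same number of uniform nodes, the error tends to zero in probability by Theorem 4.

### 4.2 Degree $P=4$

The high-dimensional experiments in [3] use $P=4$. Table 1 lists the conclusions of Theorems 4, 7, and 9, together with (17), at this degree. They are asymptotic in $d$ and do not predict the outcome at the value $d=10$ tested there.

**TABLE 1:** Behavior in probability of $R(\mathbf A)$ for $P=4$, as $d\to\infty$

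| Number of nodes | Chebyshev nodes | Uniform nodes |
|---|---|---|
| $\log d\ll N\ll d\log d$ | tends to $0.3585\ldots$ | order $N_*^{-1/2}$ |
| $d\log d\ll N\ll d^2\log d$ | tends to $0.1285\ldots$ | order $N_*^{-1/2}$ |
| $d^2\log d\ll N\ll d^4$ | order $d\,N_*^{-1/2}$ | order $N_*^{-1/2}$ |

## 5. SUMMARY

For nodes drawn from an admissible product measure, with $d\ge2P$ and $N\le M/C^P$, we have shown that the radius of information of the Legendre $\ell_1$ ball has the order

$$\min\left\{1,\ \sqrt{\binom d{\lfloor P/r\rfloor}\frac{\log(eM/N)}N}\right\},$$

up to factors $C^{\pm P}$ and with the probabilities given in Theorems 4 and 7. The dependence on the dimension is set by the first moment at which the sampling measure differs from the uniform one. For the error estimate of [3], this proves the suggested inefficiency of Chebyshev sampling and shows that no preconditioner or decoder removes it. At fixed degree, the Chebyshev radius passes through the plateaus (15) before it starts to decay. We have not optimized the base of $C^P$, and the analysis does not cover discrete sampling measures or $d<2P$.
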